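# The direction of the co-jumps and the adaptive covariance estimation of two-dimensional Lévy processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-dimensional Lévy process is sampled at $n$ equidistant times in $[0,1]$. If its co-jumps have activity index $r\in(1,2)$, the minimax rate for the Gaussian covariance is $(n\log n)^{(r-2)/2}$. We ask whether the direction of the co-jumps matters. For co-jumps in a convex cone, we show that the minimax rate is $(n\log^\kappa n)^{(r-2)/2}$, where $\kappa$ is $1$, $2$ or $3$ according to the cone. For an arbitrary open cone, the critical value of $\kappa$ is given by a growth problem for plurisubharmonic functions, and it need not be an integer. One estimator attains all these rates without knowing the cone, the index or the radius of the class.

## 1. Introduction

When two prices are modelled by a Lévy process, their dependence has two sources: correlated Brownian parts and simultaneous jumps, called co-jumps. Small co-jumps of infinite variation resemble Brownian correlation, and this limits the accuracy with which the two can be separated.

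We observe a two-dimensional Lévy process $X$ at the times $j/n$, $0\le j\le n$. Its law is given by
$$
\mathbb E\,e^{i\langle u,X_t\rangle}=\exp\Big\{t\Big(i\langle u,b\rangle-\tfrac12\langle Cu,u\rangle+\int\big(e^{i\langle u,x\rangle}-1-i\langle u,x\rangle\mathbf 1_{\{|x|\le1\}}\big)F(dx)\Big)\Big\},
$$
and the target is the entry $C^{12}$ of the covariance matrix $C$.

In dimension one, Jacod and Reiß (2014) found the minimax rate $(n\log n)^{(r-2)/2}$ for jumps of activity $r\in(1,2)$. Papagiannouli (2020a) obtained this rate for $C^{12}$ under a bound on $\int(1\wedge|x_1x_2|^{r/2})F(dx)$, which restricts the co-jumps only. Papagiannouli (2020b) proposed a Lepskiĭ-type rule for the frequency of the spectral estimator, with near-minimax rates. Faster rates are available when the small jumps are close to stable (Jacod and Todorov, 2014). Over general Itô semimartingales, on the other hand, even the logarithmic gain is lost (Liu, 2026).

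Papagiannouli (2020b) describes co-jumps as simultaneous jumps in the same direction. The main example in Papagiannouli (2020a, Section 5), which follows Mancini (2017), has positive jumps only. However, neither the class nor the estimator uses any information on directions. Does such information change the rate, and must the statistician have it in order to benefit from it?

The main contribution of this work is an answer to both questions. For sign restrictions, the minimax rate is $(n\log^\kappa n)^{(r-2)/2}$ with the following exponents.

| At a co-jump | Cone | $\kappa$ |
|---|---|---|
| anything may happen | $\mathbb R^2$ | 1 |
| both components move in the same direction | $x_1x_2\ge0$ | 1 |
| the first component moves down | $x_1\le0$ | 2 |
| both components move down | $x_1\le0,\ x_2\le0$ | 3 |

Jumps of a single component may have either sign and any activity index. Beyond convex cones, we identify the critical exponent of every open cone. In particular, the classical rate can be improved on every closed cone that contains no pair of opposite directions. Adaptation to the cone and to $r$ costs only a constant factor.

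The closest earlier phenomenon that we know of is due to Carpentier, Delattre, Roquain and Verzelen (2021). They showed, using Chebyshev polynomials, that one-sided contamination of a Gaussian sample improves a factor $\log^{-1/2}n$ in the rate for the mean to $\log^{-3/2}n$. The same endpoint effect underlies our exponent $3$. Our lower bounds combine moment matching by duality (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011) with the Fourier bound on total variation used by Jacod and Reiß. Weighted integrals of the empirical characteristic exponent appear in Belomestny and Trabs (2018). Our choice of kernel is modelled on the Christoffel function and on the filter of Capon (1969), and the final comparison of two estimators follows the idea of Lepskiĭ (1990).

The paper is organized as follows. Section 2 controls the empirical characteristic exponent. Section 3 gives the model, the results and the estimator. Section 4 constructs kernels adapted to a cone, and Section 5 shows that the data-driven kernel does as well as these. Section 6 proves the lower bounds. Section 7 is a discussion, and Section 8 treats non-convex examples. The proofs for Section 2 are in Section 9.

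## 2. Estimating the characteristic exponent

The letters $A$ and $c$ denote positive constants that may change from line to line. They never depend on $n$, on the degree $k$ used below, or on the process within its class. The same applies to the threshold in "for large $n$".

**Assumption 1.** $\operatorname{tr}C+\int(1\wedge|x|^2)F(dx)\le M$.

Put $Y_j=\sqrt n\,(X_{j/n}-X_{(j-1)/n})$. These vectors are i.i.d. and infinitely divisible. Their Gaussian covariance is $C$, and their Lévy measure $\nu$ is the image of $F/n$ under $x\mapsto\sqrt n\,x$. Write $\varphi=e^\psi$ for their characteristic function and $\widehat\varphi(u)=n^{-1}\sum_je^{i\langle u,Y_j\rangle}$. Since $1-\cos\langle u,y\rangle\le(2\vee|u|_\infty^2)(1\wedge|y|^2)$, Assumption 1 gives
$$
|\varphi(u)|\ge\exp\{-M(2\vee|u|_\infty^2)\}.\tag{2.1}
$$

**Lemma 2.1.** *Uniformly under Assumption 1, the probability of*
$$
\mathcal E_n=\big\{|\widehat\varphi(u)-\varphi(u)|\le n^{-1/2}\log n\ \text{ for all }|u|_\infty\le\sqrt{\log n}\big\}
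$$
*tends to one.*

### 2.1. The stopping frequency

For an integer $m\ge3$ let
$$
\widehat U_m=\sup\big\{U\le\sqrt{\log n}:\ |\widehat\varphi(u)|\ge n^{-1/m}\text{ for all }|u|_\infty\le U\big\}.
$$
On $[-\widehat U_m,\widehat U_m]^2$, let $\widehat\psi$ be the continuous logarithm of $\widehat\varphi$ with $\widehat\psi(0)=0$.

A *kernel of bandwidth $U$* is a real integrable function $H(y)=\int e^{i\langle u,y\rangle}\check H(u)\,du$ that vanishes on both coordinate axes, with $\check H$ supported in $[-U,U]^2$. For a kernel of bandwidth $\widehat U_m$ we define the real statistic
$$
\widehat T(H)=\int\widehat\psi(u)\check H(u)\,du .
$$

**Lemma 2.2.** *Grant Assumption 1 and fix $m\ge3$. For large $n$, on $\mathcal E_n$, we have $\widehat U_m^2\ge\log n/(1+2mM)$, and every kernel $H$ of bandwidth $\widehat U_m$ satisfies*
$$
\Big|\widehat T(H)-C^{12}\,\partial_1\partial_2H(0)-\int H\,d\nu\Big|\le n^{1/m-1/2}(\log n)^2\,\|H\|_{L^1}.
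$$

## 3. Adaptive covariance estimation

### 3.1. Statistical model

A cone is a subset of $\mathbb R^2$ that is invariant under multiplication by positive numbers. Let $\mathcal X=\{x_1x_2=0\}$ be the union of the axes. A line through the origin is *oblique* if it is not an axis.

**Definition 3.1.** For $r\in(0,2)$, $M>0$ and a closed cone $\Gamma$, the class $\mathcal L^r_M(\Gamma)$ consists of the Lévy processes for which $F$ is carried by $\Gamma\cup\mathcal X$ and
$$
\operatorname{tr}C+\int(1\wedge|x|^2)F(dx)+\int\big(1\wedge|x_1x_2|^{r/2}\big)F(dx)\le M .
$$

For $\Gamma=\mathbb R^2$ this is the class of Papagiannouli (2020b), with the trace as the norm of $C$ and with the middle term added. A bound on that term is also used there, through the constant $K$ of Lemma 4.3. Without it, jumps along the axes could add arbitrarily large noise.

Throughout we write
$$
a=1-r/2,\qquad w_n(\kappa)=(n\log^\kappa n)^{-a}.
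$$
An estimator $\widetilde C$ *attains* the rate $w_n$ on a class if
$$
\lim_{L\to\infty}\limsup_{n\to\infty}\ \sup\mathbb P\big(|\widetilde C-C^{12}|>Lw_n\big)=0,
$$
the supremum being over the class. The rate is a *lower bound* if, for some $c>0$,
$$
\liminf_{n\to\infty}\ \inf_{\widetilde C}\ \sup\mathbb P\big(|\widetilde C-C^{12}|\ge cw_n\big)>0.
$$
A lower bound that is attained is the *minimax rate*. In the following statements, $\widehat C^{12}_n$ is the estimator of Algorithm 1 below. It depends on the data only.

**Theorem 3.2.** *Let $1<r<2$ and $M>0$, and let $\Gamma\not\subset\mathcal X$ be a closed cone. The minimax rate on $\mathcal L^r_M(\Gamma)$ is $w_n(\kappa)$, where*

*(a) $\kappa=1$ if $\Gamma$ contains an oblique line;*

*(b) $\kappa=2$ if $\Gamma$ is a half-plane bounded by an axis;*

*(c) $\kappa=3$ if $\Gamma$ contains no line and is either convex or a finite union of rays.*

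*In each case $\widehat C^{12}_n$ attains this rate. For $r\le1$ it attains $n^{-1/2}$ on $\mathcal L^r_M(\mathbb R^2)$.*

The three cases cover all closed convex cones not contained in $\mathcal X$, and all unions of closed quadrants. For other cones we need one more notion. We abbreviate plurisubharmonic to psh.

**Definition 3.3.** Let $D\subset\mathbb R^2$ be a non-empty open cone. Let $\rho(D)$ be the infimum of the $\rho>0$ for which there is a non-constant psh function $V$ on $\mathbb C^2$ with
$$
V\le0\ \text{ on }D,\qquad V(z)\le A(1+|z|^\rho)\ \text{ on }\mathbb C^2 .
$$
Put $\kappa(D)=2/\rho(D)-1$.

**Theorem 3.4.** *Let $1<r<2$ and $M>0$, and let $D$ be a non-empty open cone.*

*(a) If $\kappa<\kappa(D)$, then $\widehat C_n^{12}$ attains $w_n(\kappa)$ on $\mathcal L^r_M(\Gamma)$ for every closed cone $\Gamma\subset D\cup\{0\}$.*

*(b) If $\kappa>\kappa(D)$, there is a closed cone $\Gamma\subset D\cup\{0\}$ such that no estimator attains $w_n(\kappa)$ on $\mathcal L^r_M(\Gamma)$.*

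Section 8 shows that $\kappa(D)$ lies in $[1,3]$ and takes infinitely many values.

### 3.2. The selection rule

Let $B=[-1,1]^2$ and $\operatorname{sinc}s=\sin(s)/s$. For a polynomial $P$ in two variables, let $\|P\|$ be the sum of the moduli of its coefficients. Define
$$
\mathcal P_k=\{P\text{ real}:\ \deg P\le k,\ P(0)=1,\ \|P\|\le e^k\}.
$$
Given $m\ge3$, put $k=\lfloor\log n/(2m^2)\rfloor$ and suppose that $k\ge5$. With $h=\widehat U_m/(28mk)$ and $P\in\mathcal P_k$, set
$$
G_P(y)=P(hy)\{\operatorname{sinc}(hy_1)\operatorname{sinc}(hy_2)\}^{14k},
$$
$$
H_P=y_1y_2\,G_P,\qquad R_P=(y_1y_2)^2\big(G_P^2+G_P^{2m}\big).
$$
For $|s|\ge1$ we have $|\operatorname{sinc}s|^{14}\le(\sin1)^{12}s^{-2}\le e^{-2}s^{-2}$. Hence
$$
|G_P(y)|\le|P(hy)|\le e^k\ \text{ if }hy\in B,\qquad |G_P(y)|\le e^{-k}|hy|_\infty^{-k}\ \text{ otherwise.}\tag{3.1}
$$
Thus $H_P$ and $R_P$ are integrable. Multiplication by a polynomial does not enlarge the support of a Fourier transform, so both are kernels of bandwidth $28mkh=\widehat U_m$.

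By Lemma 2.2, $\widehat T(H_P)$ estimates $C^{12}$ with deterministic error $\int H_P\,d\nu$, while $\widehat T(R_P)$ estimates $\int R_P\,d\nu$ with no contribution from $C$. We shall see that the second integral controls the first. We therefore take a measurable minimizer
$$
\widehat P_m\in\operatorname*{arg\,min}_{P\in\mathcal P_k}\widehat T(R_P)\qquad\text{and set}\qquad\widehat C_m=\widehat T(H_{\widehat P_m}).
$$

To choose $m$ we use two pilot statistics, each set to zero when undefined:
$$
\widehat C_0=\frac12\log\frac{|\widehat\varphi(1,-1)|}{|\widehat\varphi(1,1)|},\qquad
\widehat\tau=\frac18\log\frac{|\widehat\varphi(2,2)\,\widehat\varphi(2,-2)|}{|\widehat\varphi(2,0)\,\widehat\varphi(0,2)|^2}.
$$
The first is the spectral estimator of Papagiannouli (2020a) at frequency $\sqrt n$. If $k<5$ we put $\widehat C_m=\widehat C_0$.

**Algorithm 1.**

1. If $\widehat\tau\notin(n^{-1/2},1)$, return $\widehat C_n^{12}=\widehat C_0$.
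2. Otherwise write $\widehat\tau=n^{-\widehat a}$, and let $\widehat m$ be the least positive integer $m$ with $4/m\le\widehat a\le1/2-3/m$.
3. Return as $\widehat C_n^{12}$ the point of $\mathcal I=[\widehat C_0-\widehat\tau n^{1/\widehat m},\ \widehat C_0+\widehat\tau n^{1/\widehat m}]$ nearest to $\widehat C_{\widehat m}$.

## 4. Analysis of the deterministic error

A good polynomial equals one at the origin and decays quickly on $\Gamma$. Off $\Gamma$ it may be exponentially large.

**Definition 4.1.** A closed cone $\Gamma$ has *resolution* $\kappa\ge1$ if, for all large $k$, some $P\in\mathcal P_k$ satisfies
$$
|P(t)|\le\frac{A}{1+k^{\kappa+1}|t_1t_2|},\qquad t\in\Gamma\cap B .
$$

**Lemma 4.2.** *Let $\rho_1,\rho_2\in(0,1]$, and let $\Gamma$ be invariant under $x\mapsto(s^{1/\rho_1}x_1,s^{1/\rho_2}x_2)$ for all $s>0$. Suppose that an entire function $g$ on $\mathbb C^2$ satisfies*
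$$
g(0)=1,\qquad |g(z)|\le Ae^{A(|z_1|^{\rho_1}+|z_2|^{\rho_2})},\qquad |g(x)|\le\frac A{1+|x_1x_2|}\ \text{ on }\Gamma .
$$
*Then $\Gamma$ has resolution $1/\rho_1+1/\rho_2-1$.*

*Proof.* Replacing $g(z)$ by $(g(z)+\overline{g(\bar z)})/2$, we may assume that its Taylor coefficients are real. Put $g_k(t)=g((\delta k)^{1/\rho_1}t_1,(\delta k)^{1/\rho_2}t_2)$. This function has the required decay on $\Gamma$.

For a small fixed $\delta>0$ and large $k$, we have $|g_k|\le e^{k/4}$ on the polydisc of radius $4$. The coefficient of $t^\beta$ is therefore at most $e^{k/4}4^{-|\beta|}$ in modulus. So the Taylor polynomial of degree $k$ belongs to $\mathcal P_k$. On $B$ it differs from $g_k$ by at most $4e^{k/4}2^{-k}$, which decays faster than any power of $k$. ∎

**Lemma 4.3.** *Every closed cone has resolution $1$. The cones in Theorem 3.2(b) have resolution $2$, and those in Theorem 3.2(c) have resolution $3$.*

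*Proof.* The function $\chi(s)=(\operatorname{sinc}\sqrt s)^4$ is entire. It satisfies $|\chi(s)|\le e^{4\sqrt{|s|}}$ on $\mathbb C$ and $0\le\chi(s)\le1\wedge s^{-2}$ for $s\ge0$. We apply Lemma 4.2 four times.

For an arbitrary cone, take $g(z)=\operatorname{sinc}z_1\operatorname{sinc}z_2$ and $\rho_1=\rho_2=1$.

For the half-plane $\{x_1\ge0\}$, take $g(z)=\chi(z_1)\operatorname{sinc}z_2$ and $(\rho_1,\rho_2)=(1/2,1)$. The other three half-planes are symmetric to this one.

If $\Gamma$ is convex and contains no line, there is a vector $v$ with $\langle v,x\rangle\ge|x|$ on $\Gamma$. Take $g(z)=\chi(\langle v,z\rangle)$ and $\rho_1=\rho_2=1/2$. Here and below $\langle\cdot,\cdot\rangle$ is bilinear.

Finally, let $\Gamma$ be the union of the rays through pairwise linearly independent unit vectors $v^1,\dots,v^J$. Choose homogeneous polynomials $q_j$ of degree $J$ with $q_j(v^i)=\delta_{ij}$, and put
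$$
g(z)=1-\sum_{j=1}^Jq_j(z)\Big(\frac{1-\chi(\langle v^j,z\rangle)}{\langle v^j,z\rangle}\Big)^J .
$$
This function is entire, and $g(sv^j)=1-(1-\chi(s))^J\in[0,J\chi(s)]$ for $s\ge0$. Again $\rho_1=\rho_2=1/2$. ∎

**Lemma 4.4.** *Let $D$ be a non-empty open cone and $\rho(D)<\rho<1$. Every closed cone $\Gamma\subset D\cup\{0\}$ has resolution $2/\rho-1$.*

*Proof.* By compactness of the circle, we can choose $\delta\in(0,1/2)$ and a closed cone $\Gamma'\subset D\cup\{0\}$ with non-empty interior such that the real ball of radius $\delta|x|$ about $x\neq0$ lies in $\Gamma'$ when $x\in\Gamma$, and lies in $D$ when $x\in\Gamma'$.

Let $V$ be as in Definition 3.3, with exponent $\rho$. For large $x\in\Gamma'$ and $|z-x|\le1$, Lemma A.1 gives $V(z)\le A|x|^{\rho-1}$. After subtracting a constant, we may thus assume that $V\le0$ at all points of $\mathbb C^2$ within distance $1$ of $\Gamma'$. A non-constant psh function on $\mathbb C^2$ is unbounded above, so we can fix $z_0$ with $V(z_0)\ge1$.

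Apply Lemma A.2 with the weight $2NV$, $N\in\mathbb N$, and then the sub-mean inequality on unit balls. This gives entire functions $f_N$ with
$$
f_N(z_0)\ge e^N,\qquad |f_N(z)|\le A(1+|z|)^3\exp\Big\{N\sup_{|\zeta-z|\le1}V(\zeta)\Big\},
$$
where $A$ does not depend on $N$. In particular $|f_N(x)|\le A(1+|x|)^3$ on $\Gamma'$. Since $\Gamma'$ has interior, the polynomials satisfying this bound have degree at most $3$ and form a bounded set. As $f_N(z_0)\to\infty$, some $f=f_N$ is not a polynomial. Fix it, and note that $\log|f(z)|\le A(1+|z|^\rho)$.

For large $x\in\Gamma$, apply Lemma A.1 to $\log|f|-\log(A|x|^3)$ on the ball of radius $\delta|x|$ about $x$. It follows that $|f(z)|\le A|x|^3$ for $|z-x|\le|x|^{1-\rho}$. By Cauchy's estimates,
$$
|\partial^\beta f(x)|\le A_\beta\,|x|^{3-(1-\rho)|\beta|}.
$$
Since $f$ is not a polynomial, there is $\beta$ with $(1-\rho)|\beta|\ge5$ and $\partial^\beta f(0)\ne0$. Lemma 4.2 applies to $g=\partial^\beta f/\partial^\beta f(0)$ with $\rho_1=\rho_2=\rho$. ∎

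## 5. Balancing principle when the cone is unknown

On $\mathcal L^r_M(\Gamma)$, Markov's inequality gives
$$
F(|x_1x_2|>s)\le Ms^{a-1},\qquad 0<s\le1.\tag{5.1}
$$
Put $q=1-a/2$. For every $\lambda\ge1$ it follows that
$$
\frac1\lambda\int\big(1\wedge|\lambda y_1y_2|^{q}\big)d\nu
=\frac1{n\lambda}\int_0^1qs^{q-1}F\Big(|x_1x_2|>\frac s{n\lambda}\Big)ds
\le\frac{2M}a(n\lambda)^{-a}.\tag{5.2}
$$
The next lemma bounds the deterministic error of every $H_P$ by a quantity that can be estimated. It does not involve the cone.

**Lemma 5.1.** *If $m\ge2/a$, then for all $P\in\mathcal P_k$ and $\lambda\ge1$,*
$$
\int|H_P|\,d\nu\le\frac{2M}a(n\lambda)^{-a}+\lambda\int R_P\,d\nu .
$$

*Proof.* For all real $s$ and $g$,
$$
|sg|\le(1\wedge|s|^q)+s^2(g^2+g^{2m}).
$$
Indeed, if $|s|\ge1$, use $|sg|\le1+s^2g^2$. If $0<|s|<1$ and $|g|\le|s|^{-a/2}$, then $|sg|\le|s|^q$. If $0<|s|<1$ and $|g|>|s|^{-a/2}$, then $|g|^{2m-1}\ge|s|^{-1}$, so $|sg|\le s^2g^{2m}$.

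Now take $s=\lambda y_1y_2$ and $g=G_P(y)$, divide by $\lambda$, integrate and use (5.2). ∎

**Proposition 5.2.** *Let $\Gamma$ have resolution $\kappa$, and fix $m$ with $2/m\le a<1/2-2/m$. For large $n$ and every process in $\mathcal L^r_M(\Gamma)$, we have $|\widehat C_m-C^{12}|\le Aw_n(\kappa)$ on $\mathcal E_n$.*

*Proof.* We have $k\asymp\log n$ and, by Lemma 2.2, $h^2\asymp1/\log n$. By (3.1), the $L^1$ norms of $H_P$ and $R_P$ are at most $Ah^{-6}e^{2mk}\le An^{1/m}\log^3n$. So the error in Lemma 2.2 is at most
$$
\eta_n=An^{2/m-1/2}\log^5n
$$
for all these kernels simultaneously. Note that $\partial_1\partial_2H_P(0)=1$ and $\partial_1\partial_2R_P(0)=0$.

Let $P^*$ be the polynomial of Definition 4.1, and put $\lambda=k^{\kappa+1}h^2\asymp\log^\kappa n$. Using Definition 4.1 for $hy\in B$ and (3.1) otherwise, we find
$$
|G_{P^*}(y)|\le\frac A{1+\lambda|y_1y_2|},\qquad y\in\Gamma .
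$$
Hence $\lambda^2R_{P^*}\le A(1\wedge|\lambda y_1y_2|^2)$ on $\Gamma\cup\mathcal X$, which carries $\nu$. By (5.2), $\lambda\int R_{P^*}d\nu\le A(n\lambda)^{-a}$.

The definition of $\widehat P_m$ gives $\int R_{\widehat P_m}d\nu\le\int R_{P^*}d\nu+2\eta_n$. Lemma 5.1 now yields
$$
|\widehat C_m-C^{12}|\le A(n\lambda)^{-a}+(2\lambda+1)\eta_n .
$$
The last term is $o(w_n(\kappa))$ because $2/m-1/2<-a$. ∎

**Theorem 5.3.** *If $1<r<2$ and $\Gamma$ has resolution $\kappa$, then $\widehat C^{12}_n$ attains $w_n(\kappa)$ on $\mathcal L^r_M(\Gamma)$. If $r\le1$, it attains $n^{-1/2}$ on $\mathcal L^r_M(\mathbb R^2)$.*

*Proof.* The classes increase with $r$, so we may assume $r\ge1$, that is, $a\le1/2$. Let $p(y)=\sin y_1\sin y_2$. With $\varphi$ in place of $\widehat\varphi$, the two pilot statistics equal $C^{12}+\int p\,d\nu$ and $\int p^2d\nu$.

Fix $\varepsilon>0$. By (2.1), Lemma 2.1 and $\mathbb E|\widehat\varphi(u)-\varphi(u)|^2\le1/n$, there is $K$ such that the following has probability at least $1-\varepsilon$ for large $n$: the event $\mathcal E_n$ occurs, and both pilot statistics are within $Kn^{-1/2}$ of these values. We work on this event, and constants may depend on $K$.

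We have $|p|\le1\wedge|y_1y_2|$ and $|p|\le\lambda^{-1}(1\wedge\lambda|p|)+\lambda p^2$. Together with (5.2), this gives
$$
\widehat\tau\le An^{-a},\qquad|\widehat C_0-C^{12}|\le An^{-a},\tag{5.3}
$$
and also $|\widehat C_0-C^{12}|\le A(n\lambda)^{-a}+\lambda\widehat\tau+2K\lambda n^{-1/2}$ for all $\lambda\ge1$.

Suppose first that $a=1/2$. If Step 2 is reached, then $n^{3/\widehat m}\le\sqrt n\,\widehat\tau\le A$. So $\mathcal I$ has radius at most $An^{-1/2}$, and (5.3) proves the claim.

Now let $a<1/2$. Taking for $\lambda$ a small power of $n$, we see that for each fixed $\delta>0$ and large $n$,
$$
\widehat\tau\le n^{-a-\delta}\quad\Longrightarrow\quad|\widehat C_0-C^{12}|\le w_n(\kappa).\tag{5.4}
$$
Since $\widehat\tau<1$ for large $n$, this settles the case in which the algorithm stops at Step 1. Otherwise put $d=(1/2-a)/2$. If $\widehat a<a+d$, then $a/2\le\widehat a\le1/2-d$ by (5.3), so $\widehat m\le m_0$ for a constant $m_0=m_0(a)$. There are three cases.

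*Case 1: $\widehat a\ge a+d$.* Then $1/\widehat m\le d/3$. The radius of $\mathcal I$ is at most $n^{-a-2d/3}$, and (5.4) applies to its centre.

*Case 2: $a+2/\widehat m\le\widehat a<a+d$.* The radius is at most $n^{-a-1/m_0}$, and (5.4) applies again.

*Case 3: $\widehat a<a+\min(d,2/\widehat m)$.* Step 2 and (5.3) give, for large $n$,
$$
2/\widehat m<a\le\widehat a+A/\log n<1/2-2/\widehat m .
$$
Proposition 5.2, used for the finitely many admissible $m\le m_0$, yields $|\widehat C_{\widehat m}-C^{12}|\le Aw_n(\kappa)$. Projection onto $\mathcal I$ is $1$-Lipschitz, so
$$
|\widehat C_n^{12}-C^{12}|\le|\widehat C_{\widehat m}-C^{12}|+\operatorname{dist}(C^{12},\mathcal I).
$$
If $\widehat a\le a+1/(2m_0)$, the radius of $\mathcal I$ is at least $n^{-a+1/(2m_0)}$, and the distance is zero by (5.3). Otherwise the distance is at most $w_n(\kappa)$ by (5.4). ∎

Theorem 5.3 and Lemma 4.3 give the upper bounds in Theorem 3.2. They also give Theorem 3.4(a) for $\kappa\le1$. For $1<\kappa<\kappa(D)$, use Lemma 4.4 with $\rho=2/(\kappa+1)$.

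## 6. Lower bounds

We first reduce the lower bounds to an inequality for polynomials.

**Proposition 6.1.** *Let $1<r<2$ and $\kappa>0$. Suppose that, for all large $k$, there is a compact set $S_k\subset\Gamma\cap B$ on which $|t|^2\le Ak^2|t_1t_2|$, and such that*
$$
E_k:=\inf\Big\{\sup_{t\in S_k}|t_1t_2|^a|P(t)|+e^{-k}\|P\|\Big\}\ge ck^{-(\kappa+1)a},
$$
*the infimum being over real $P$ with $\deg P\le k$ and $P(0)=1$. Then $w_n(\kappa)$ is a lower bound on $\mathcal L^r_M(\Gamma)$.*

*Proof. Step 1: duality.* The expression in braces is a norm on polynomials of degree at most $k$. For this norm, the functional $P\mapsto E_kP(0)$ has norm one. Embed the polynomials in $C(S_k)\oplus\ell^1$ and apply the Hahn–Banach and Riesz theorems. We obtain a signed measure $\sigma$ on $S_k$, of total variation at most one, with
$$
\Big|\int|t_1t_2|^at^\beta\,d\sigma-E_k\mathbf 1_{\{\beta=0\}}\Big|\le e^{-k},\qquad|\beta|\le k.\tag{6.1}
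$$
On $S_k\setminus\{0\}$ put $d\mu=|t_1t_2|^a(t_1t_2)^{-1}d\sigma$, with positive and negative parts $\mu^\pm$. Then
$$
\int|t_1t_2|^{1-a}d|\mu|\le1,\qquad\int|t|^2d|\mu|\le Ak^2 .
$$

*Step 2: two processes.* Let $\pi_1$ and $\pi_2$ denote the images of a measure under the projections onto the axes. Put
$$
\mu_0=\mu^++\pi_1\mu^-+\pi_2\mu^-,\qquad\mu_1=\mu^-+\pi_1\mu^++\pi_2\mu^+ .
$$
Take $k=\lceil L\log n\rceil$, with $L$ fixed below, and set
$$
\epsilon=\tfrac M4n^{-a}k^{a-1},\qquad\Delta=\epsilon kE_k .
$$
Then $\Delta\ge cw_n(\kappa)$, and $\Delta\to0$ because $E_k\le2$.

For $j=0,1$, let $X^{(j)}$ be the centred Lévy process whose covariance matrix has diagonal entries $M/4$ and off-diagonal entry $j\Delta$, and whose Lévy measure $F_j$ is the image of $n\epsilon\mu_j$ under $t\mapsto\sqrt{k/n}\,t$. Then
$$
\int|x_1x_2|^{r/2}dF_j\le M/4,\qquad\int|x|^2dF_j\le A\epsilon k^3\to0 .
$$
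So both processes belong to $\mathcal L^r_M(\Gamma)$ for large $n$.

*Step 3: total variation.* The characteristic exponents of the rescaled increments satisfy
$$
\psi_0(u)-\psi_1(u)=\Delta u_1u_2+\epsilon\int\big(e^{i\sqrt ku_1t_1}-1\big)\big(e^{i\sqrt ku_2t_2}-1\big)\,d\mu .
$$
Expand the exponentials. The moments that appear are $\int t_1t_2\,t^\beta d\mu=\int|t_1t_2|^at^\beta d\sigma$, and all have modulus at most one. The term $E_k$ in (6.1) cancels $\Delta u_1u_2$. Hence, if $s=\sqrt k(|u_1|+|u_2|)\le k/8$ and $\epsilon\le1$,
$$
|\varphi_0(u)-\varphi_1(u)|\le|\psi_0(u)-\psi_1(u)|\le e^{s-k}+\sum_{l>k}\frac{s^l}{l!}\le e^{s-k}+e^{es-k}\le2e^{-k/2}.
$$
For all other $u$ we have $|u|^2\ge k/128$, and $|\varphi_j(u)|\le e^{-M|u|^2/16}$ once $\Delta\le M/8$. Thus $\|\varphi_0-\varphi_1\|_{L^2}\le Ae^{-c_Mk}$, with $c_M>0$ depending only on $M$.

Choose $L=3/c_M$, and let $p_0,p_1$ be the densities of the rescaled increments. On $\{|y|\le n\}$ use the Cauchy–Schwarz inequality and Plancherel's identity. On the complement use Chebyshev's inequality. This gives
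$$
\|p_0-p_1\|_{L^1}\le An\cdot n^{-3}+2Mn^{-2}.
$$
The laws of the two samples are therefore at total variation distance $O(1/n)$. Every estimator errs by at least $\Delta/2$ with probability at least $1/2-o(1)$ under one of them. ∎

**Lemma 6.2.** *Let $\alpha>0$ and $s_N=1/(2N^2)$. If a polynomial $p$ of degree at most $N$ satisfies $|s|^\alpha|p(s)|\le1$ for real $s$ with $s_N\le|s|\le1$, then $|p(0)|\le2e(N+\alpha)^\alpha$.*

*Proof.* Let $Q=\max_{[-1,1]}|p|$. Markov's inequality $|p'|\le N^2Q$ gives $Q\le s_N^{-\alpha}+Q/2$. Hence $|s|^\alpha|p(s)|\le2$ on all of $[-1,1]$.

The Green function of $\mathbb C\setminus[-1,1]$ with pole at infinity is $|\operatorname{Im}\arcsin z|\le|z|$. The maximum principle therefore gives $|z|^\alpha|p(z)|\le2e^{(N+\alpha)|z|}$ on $\mathbb C$. Bound $|p(0)|$ by the maximum of $|p|$ on the circle $|z|=1/(N+\alpha)$. ∎

*Proof of the lower bounds in Theorem 3.2.* We choose a curve $\gamma:[-1,1]\to\Gamma\cap B$ as follows:
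$$
\text{(a) }\gamma(s)=sv,\qquad\text{(b) }\gamma(s)=(s^2,s),\qquad\text{(c) }\gamma(s)=s^2v .
$$
Here $v\in B\setminus\mathcal X$ spans a line in $\Gamma$ in case (a), and a ray in $\Gamma$ in case (c). In case (b) we assume by symmetry that $\Gamma=\{x_1\ge0\}$.

In each case $|\gamma_1(s)\gamma_2(s)|=c|s|^{\kappa+1}$. On $S_k=\{\gamma(s):s_{2k}\le|s|\le1\}$ we have $|t|^2\le Ak^2|t_1t_2|$. Lemma 6.2, applied to a multiple of $P\circ\gamma$ with $N=2k$ and $\alpha=(\kappa+1)a$, gives $E_k\ge ck^{-(\kappa+1)a}$. Proposition 6.1 completes the proof. ∎

For general cones we replace the curves by a compactness argument, in the manner of Pólya peaks.

**Lemma 6.3.** *Let $0<\rho<\rho(D)$, and let $D_1\subset D_2\subset\cdots$ be open cones whose union contains $D\setminus\mathcal X$. There is $j$ with the following property. If $W\le1$ is psh on the unit ball of $\mathbb C^2$, and $W\le0$ at the points of $D_j$ in that ball, then*
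$$
W(z)\le j|z|^\rho,\qquad0<|z|<1 .
$$
*In particular $\rho(D_j)\ge\rho$.*

*Proof.* Suppose that for every $j$ there are such a function $W_j$ and a point $z_j\neq0$ with $W_j(z_j)>j|z_j|^\rho$. Taking positive parts, we may assume $W_j\ge0$. Let $Q_j(s)=\sup_{|z|\le s}W_j(z)$. Choose $t_j\in[|z_j|,1)$ at which $Q_j(s)s^{-\rho}$ is at least half of its supremum over this interval. Then $t_j^\rho\le2/j$.

The functions $V_j(z)=W_j(t_jz)/Q_j(t_j)$ are psh on $\{|z|<1/t_j\}$ and satisfy
$$
0\le V_j(z)\le2(1\vee|z|^\rho),\qquad\sup_{|z|\le1}V_j=1 .
$$
Let $V$ be the upper semicontinuous regularization of $\limsup_jV_j$. It is psh on $\mathbb C^2$ and satisfies $0\le V\le2(1\vee|z|^\rho)$. By Hartogs' lemma it is not identically zero.

In a complex neighbourhood of any point of $\bigcup_jD_j$, Lemma A.1 gives $V_j(z)\le A|\operatorname{Im}z|$ for all large $j$. So $V=0$ on $D\setminus\mathcal X$. A segment in a complex line is not thin at its endpoint, so $V=0$ on all of $D$. This contradicts $\rho<\rho(D)$.

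For the last claim, let $V$ be as in Definition 3.3 for $D_j$, with an exponent $\rho'<\rho$. Apply the bound to $V(Rz)/(A(1+R^{\rho'}))$ and let $R\to\infty$. Then $V$ is bounded above, hence constant, which is a contradiction. ∎

*Proof of Theorem 3.4(b).* Choose $\kappa'\in(\kappa(D),\kappa)$ and put $\rho=2/(\kappa'+1)<\rho(D)$. Apply Lemma 6.3 to
$$
D_j=\{x:\operatorname{dist}(x,D^{c}\cup\mathcal X)>|x|/j\}.
$$
For the resulting $j$, put $\Gamma=\overline{D_j}\subset D\cup\{0\}$ and $S_k=\Gamma\cap B$. On this set $|t|^2\le j^2|t_1t_2|$.

Let $P(0)=1$ and $\deg P\le k$, and let $E=\sup_{S_k}|t_1t_2|^a|P|+e^{-k}\|P\|$. The function
$$
W(z)=k^{-1}\log\big(|z_1z_2|^a|P(z)|/E\big)
$$
satisfies the hypotheses of Lemma 6.3. At $z=(\zeta,\zeta)$ with $|\zeta|=k^{-1/\rho}/2$ we get $|P(z)|\le e^jE|\zeta|^{-2a}$. By the maximum principle in $\zeta$, it follows that $E\ge ck^{-2a/\rho}=ck^{-(\kappa'+1)a}$.

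By Proposition 6.1, $w_n(\kappa')$ is a lower bound. Since $w_n(\kappa)=o(w_n(\kappa'))$, no estimator attains $w_n(\kappa)$. ∎

## 7. Discussion

*Comments on the spectral estimator.* At frequency $U$, the estimator of Papagiannouli (2020a) has deterministic error $U^{-2}\int\sin(Ux_1)\sin(Ux_2)F(dx)$. An atom of mass $cU^r$ at $v/U$, with $v\in(\Gamma\cap B)\setminus\mathcal X$, makes this of order $U^{r-2}$ on any cone $\Gamma\not\subset\mathcal X$. Reducing it to $w_n(\kappa)$ with $\kappa>1$ would require $U^2\gtrsim n\log^\kappa n$. For non-singular $C$, the characteristic function at such frequencies is smaller than every power of $n$. This is why we select a kernel as well as a frequency.

*Comments on the class.* The upper bounds use the activity of the co-jumps only through (5.1). They therefore cover $r$-stable co-jumps with directions in $\Gamma$. Applied to $X=(Z,Z)$, they give the rate $w_n(3)$ for the volatility of a spectrally one-sided Lévy process $Z$.

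The upper bounds also persist if co-jumps outside $\Gamma$ are allowed, provided that $\int_{\Gamma^c}(1\wedge|x_1x_2|^{r'/2})\,dF\le M$ for some $0<r'<r$. Only the comparison polynomial in Proposition 5.2 changes. Take $P^*\in\mathcal P_{k'}$ with $k'=\lfloor\delta k\rfloor$, and $\lambda=(k')^{\kappa+1}h^2$. By (3.1),
$$
R_{P^*}\le Ah^{-4}n^{\delta/m}(1\wedge|y_1y_2|)\quad\text{on }\mathbb R^2 .
$$
The additional error is at most $A\lambda h^{-4}n^{\delta/m+r'/2-1}$, which is $o(w_n(\kappa))$ for small $\delta$. Thus only the most active co-jumps need to lie in the cone.

*Limitations.* The results are asymptotic. The constants in Algorithm 1 were chosen for the proofs, and with them the estimator equals its pilot at any realistic sample size. Theorem 3.4 identifies a critical exponent, but not the behaviour at that exponent. Nor does it determine the rate on the closure of every open cone. The boundary can matter: an open half-plane has $\kappa(D)=3$, while its closure has exponent $2$ or $1$.

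## 8. Non-convex examples

For $0<\theta\le\pi/6$, let $D_\theta$ be the union of the three open sectors of half-angle $\theta$ with bisectors at the angles $\pi/6$, $5\pi/6$ and $3\pi/2$. No half-plane contains this cone.

**Proposition 8.1.**

*(a) Every non-empty open cone satisfies $1\le\kappa(D)\le3$.*

*(b) Every closed cone $\Gamma\ne\{0\}$ that contains no line lies in $D\cup\{0\}$ for an open cone $D$ with $\kappa(D)>1$.*

*(c) We have $\kappa(D_\theta)>1$ for $\theta<\pi/6$. Moreover, $\kappa(D_\theta)\to1$ as $\theta\uparrow\pi/6$, and $\kappa(D_\theta)\to3$ as $\theta\downarrow0$.*

Two consequences follow from Theorems 3.2 and 3.4. First, on a closed cone that meets the axes only at the origin, the classical rate $w_n(1)$ is minimax if and only if the cone contains a line. Second, at every continuity point $\theta<\pi/6$ of the monotone function $\theta\mapsto\kappa(D_\theta)$, the rate $w_n(\kappa)$ is attainable on $\overline{D_\theta}$ for $\kappa<\kappa(D_\theta)$ and unattainable for $\kappa>\kappa(D_\theta)$. So closed cones have infinitely many different critical exponents.

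*Proof.* (a) The function $V=|\operatorname{Im}z_1|$ shows that $\rho(D)\le1$. If $\kappa(D)>3$, Theorem 3.4(a) for an oblique ray in $D$ would contradict Theorem 3.2(c).

(b) For $1/2<\rho<1$ put $\omega_\rho(\zeta)=|\zeta|^\rho\cos(\rho(\arg\zeta-\pi))$, with $0\le\arg\zeta\le2\pi$. This function is continuous, and harmonic off $[0,\infty)$. Its normal derivative has a positive jump across that half-line, so it is subharmonic on $\mathbb C$. For real $s$,
$$
\omega_\rho(s)=\cos^2(\pi\rho/2)\,|s|^\rho-\sin^2(\pi\rho/2)\operatorname{sgn}(s)|s|^\rho .
$$

The set of angles of $\Gamma$ is compact and disjoint from its translate by $\pi$. By Fejér's theorem, there is a real trigonometric polynomial $Q$ with only odd frequencies such that $Q\ge1$ on this set.

Let $Z_\rho(\vartheta)=\operatorname{sgn}(\cos\vartheta)|\cos\vartheta|^\rho$. Convolution with $Z_\rho$ over $[0,2\pi]$ annihilates constants. For odd $j\ge1$, it multiplies the frequencies $\pm j$ by $2I_j$, where
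$$
I_j=\int_{-\pi/2}^{\pi/2}\cos^\rho\vartheta\,\cos(j\vartheta)\,d\vartheta,\qquad I_1\ge\frac\pi2,\qquad I_{j+2}=\frac{\rho-j}{\rho+j+2}\,I_j .
$$
The recursion follows by integrating the derivative of $\cos^{\rho+1}\vartheta\,\sin((j+1)\vartheta)$. It gives $|I_j|\ge c_j(1-\rho)$. Hence $Q=Z_\rho*f$ for a real trigonometric polynomial $f$ with $\|f\|_\infty\le A/(1-\rho)$, where $A$ does not depend on $\rho$.

Now put
$$
V(z)=\int_0^{2\pi}\omega_\rho(z_1\cos\vartheta+z_2\sin\vartheta)\,\big(f(\vartheta)+\|f\|_\infty\big)\,d\vartheta .
$$
This function is continuous, psh and positively homogeneous of degree $\rho$. At the unit vectors of $\Gamma$,
$$
V\le\frac{4\pi A\cos^2(\pi\rho/2)}{1-\rho}-\sin^2(\pi\rho/2),
$$
which is negative for $\rho$ close to $1$. Take $D=\{x\in\mathbb R^2:V(x)<0\}$.

(c) For $\theta<\pi/6$ the closure of $D_\theta$ contains no line, so (b) gives $\kappa(D_\theta)>1$.

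For the limit at $\pi/6$, it suffices by Lemma 6.3 to show that $\rho(D_{\pi/6})=1$. Suppose that $V$ is as in Definition 3.3 for $D_{\pi/6}$, with $\rho<1$. Each real line $\{x_2=s\}$ with $s>0$ lies in $D_{\pi/6}$, apart from a bounded segment. So $V(\cdot,s)$ is bounded above on $\mathbb R$. By Lemma A.1 with $R\to\infty$, it is bounded above on $\mathbb C$. It is therefore constant, and hence at most zero.

Thus $V\le0$ on the open upper half-plane. The same argument applies to the rotations of that half-plane by $\pm2\pi/3$, so $V\le0$ on $\mathbb R^2\setminus\{0\}$. A further use of Lemma A.1 shows that $V$ is bounded above on $\mathbb C^2$, hence constant. This is a contradiction.

For the limit at $0$, fix $\rho\in(1/2,1)$. Average $\omega_\rho$ over small rotations with a smooth weight. This gives a subharmonic function $\omega$ that is positively homogeneous of degree $\rho$, smooth off the origin, and satisfies $\omega(1)<0$.

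Let $v^1,v^2,v^3$ be the unit bisectors, and let $\Pi$ be a cubic form whose zero set is $\bigcup_j\mathbb Cv^j$. Choose smooth functions $\xi_j$ on the complex projective line, with $\xi_j=1$ near $[v^j]$, and with disjoint supports on which $\langle v^j,z\rangle\ne0$. Put
$$
V(z)=\sum_{j=1}^3\xi_j([z])\,\omega(\langle v^j,z\rangle)+L\big(|z|\,|\Pi(z)|\big)^{\rho/4},\qquad V(0)=0.
$$
Off the origin, the sum is smooth, and it is psh in a conic neighbourhood of $\{\Pi=0\}$. The last term is $Le^\Phi$ with $\Phi=\frac\rho4(\log|z|+\log|\Pi|)$, so it is psh. It is strictly psh off $\{\Pi=0\}$, because the Levi form of $\Phi$ degenerates there only in the radial direction, along which $\partial\Phi\ne0$.

By homogeneity and compactness, $V$ is psh off the origin for large $L$. Being continuous, it is psh on $\mathbb C^2$. Since $V(v^j)=\omega(1)<0$, we have $\rho(D_\theta)\le\rho$ for small $\theta$. Let $\rho\downarrow1/2$ and use (a). ∎

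## 9. Proofs for Section 2

### Proof of Lemma 2.1

The drift multiplies $\varphi$ and $\widehat\varphi$ by the same factor of modulus one, so we may assume $b=0$. Remove from $X$ the jumps of norm greater than one, and mark the resulting objects with a prime. The number $N$ of jumps removed on $[0,1]$ has mean at most $M$, and
$$
|\widehat\varphi-\widehat\varphi'|\le2N/n,\qquad|\varphi-\varphi'|\le2M/n,\qquad\mathbb E|Y_1'|^2\le M .
$$
The function $\widehat\varphi'-\varphi'$ has Lipschitz constant at most $L=n^{-1}\sum_j|Y_j'|+\mathbb E|Y'_1|$, and $\mathbb EL\le2\sqrt M$. So $N+L\le n^{1/4}$ with probability tending to one uniformly.

Cover the square $\{|u|_\infty\le\sqrt{\log n}\}$ by a grid of mesh $1/n$, with $O(n^2\log n)$ points. At each of them, Hoeffding's inequality for the real and imaginary parts gives
$$
\mathbb P\big(|\widehat\varphi'(u)-\varphi'(u)|>\tfrac12n^{-1/2}\log n\big)\le4e^{-(\log n)^2/16}.
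$$
A union bound completes the proof. ∎

### Proof of Lemma 2.2

If $|u|_\infty^2\le\log n/(1+2mM)$ and $n$ is large, (2.1) gives on $\mathcal E_n$
$$
|\widehat\varphi(u)|\ge n^{-1/(2m)}-n^{-1/2}\log n\ge n^{-1/m}.
$$
This proves the bound on $\widehat U_m$.

On $[-\widehat U_m,\widehat U_m]^2$ we have $|\varphi/\widehat\varphi-1|\le n^{1/m-1/2}\log n\le1/2$. By continuity, $\psi-\widehat\psi$ is the principal logarithm of $\varphi/\widehat\varphi$ there. Hence
$$
|\widehat\psi-\psi|\le2n^{1/m-1/2}\log n .
$$
Moreover, $\|\check H\|_{L^1}\le(2\widehat U_m)^2(2\pi)^{-2}\|H\|_{L^1}\le\pi^{-2}\log n\,\|H\|_{L^1}$.

Since $H$ vanishes on the axes, $H$, $\nabla H$, $\partial_1^2H$ and $\partial_2^2H$ all vanish at the origin. The Lévy–Khintchine formula and Fubini's theorem therefore give
$$
\int\psi(u)\check H(u)\,du=C^{12}\,\partial_1\partial_2H(0)+\int H\,d\nu .
$$
The claim follows. ∎

## Appendix A. Tools from complex analysis

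For Hartogs' lemma, Liouville's theorem for psh functions and the other standard facts used above, see Hörmander (1994) and Ransford (1995). The first lemma is a form of the two-constants theorem.

**Lemma A.1.** *Let $x\in\mathbb R^d$ and $L\ge0$. Let $W\le L$ be psh on $\{z\in\mathbb C^d:|z-x|<R\}$, with $W\le0$ at the real points of this ball. Then $W(z)\le3L|\operatorname{Im}z|/R$ for $|z-x|<R/2$.*

*Proof.* Write $z=\xi+i\eta$ with $\eta\ne0$, and consider $\zeta\mapsto W(\xi+\zeta\eta/|\eta|)$ on the upper half-disc of radius $R/2$. The harmonic measure of its arc, seen from $i|\eta|$, is $\frac4\pi\arctan(2|\eta|/R)\le3|\eta|/R$. ∎

The second lemma is the $L^2$ extension theorem of Ohsawa (1988), in the case of extension from a point of $\mathbb C^2$. See also Guan and Zhou (2015, Section 3.9).

**Lemma A.2.** *There is an absolute constant $A$ with the following property. If $\Phi$ is psh on $\mathbb C^2$ and $\Phi(z_0)>-\infty$, then there is an entire function $f$ with*
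$$
f(z_0)=e^{\Phi(z_0)/2},\qquad\int_{\mathbb C^2}\frac{|f(z)|^2e^{-\Phi(z)}}{(1+|z-z_0|^2)^3}\,d\mathrm{vol}(z)\le A .
$$
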